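# The Circuit Complexity of Deterministic Finite-Memory Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakamoto showed that the equivalence of simple deterministic finite-memory automata can be tested on a finite alphabet. We determine how far the same holds for the computational complexity of the accepted language. Circuit classes are nonuniform, and reductions have constant depth.

First, from any deterministic finite-memory automaton we compute a finite alphabet $\Sigma$ with the following property. For every class that is closed under reductions and does not contain $\mathrm{NC}^1$, the language lies in the class if and only if its restriction to $\Sigma$ does. Hence membership in $\mathrm{AC}^0$ is decidable, and so is membership in $\mathrm{ACC}^0$ if $\mathrm{ACC}^0\ne\mathrm{NC}^1$.

Next, we show that decidability ends at $\mathrm{NC}^1$. Unless $\mathrm{LOGSPACE}\subseteq\mathrm{NC}^1$, it is undecidable whether the language lies in $\mathrm{NC}^1$, and whether it is LOGSPACE-complete, even for simple automata with a fixed number of windows. One such automaton is equivalent to composing $n$ maps on $\log n$ points. Conversely, every automaton that reduces to none of its finite restrictions is at least as hard as composing $n$ permutations of $\log n/\log\log n$ points.

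Finally, without any complexity assumption, it is undecidable whether the unknown initial symbol of a known automaton can be found among $N$ candidates by $o(N)$ membership queries.

## 1 Introduction

The circuit complexity of a regular language is governed by the groups in its syntactic monoid. Barrington [1] showed that a nonsolvable group gives an $\mathrm{NC}^1$-complete problem. Barrington and Thérien [4] related solvable groups to $\mathrm{ACC}^0$, and Barrington, Compton, Straubing and Thérien [2] characterized the regular languages in $\mathrm{AC}^0$. The resulting classification is effective.

Kaminski and Francez [13] extended finite automata to an infinite alphabet. A deterministic finite-memory automaton, or dfma, has finitely many windows in which it stores input symbols for later equality tests. It is called simple, or a dfma#, if the windows are initially empty. Over any finite alphabet it accepts a regular language. Sakamoto [15] proved that one small finite alphabet decides the equivalence of two dfma#'s, and he based a learning algorithm on such restrictions. He closed by asking how an unknown initial assignment can be identified.

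We ask whether a finite restriction also reveals how hard the language is to recognize. Every dfma language is in LOGSPACE, and it is easy to write a dfma that follows pointers and is LOGSPACE-complete. One might therefore expect the classification of regular languages to carry over, with one additional case and an algorithm to tell the cases apart.

Earlier work treats neighbouring questions. Sakamoto and Ikeda [16] studied decision problems in which the automaton is part of the input. Neven, Schwentick and Vianu [14] related two-way automata to complexity classes. Benedikt, Ley and Puppis [5] studied first-order definability of dfma languages and of their finite restrictions. Bojańczyk [7] and Colcombet, Ley and Puppis [10] characterized first-order definability for the smaller class of languages with orbit-finite syntactic monoids. We know of no earlier classification of dfma languages by circuit complexity.

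Our results show that the expectation is right below $\mathrm{NC}^1$ and fails from there on.

* Every dfma language either reduces to its restriction to an explicit finite alphabet, or that restriction is already $\mathrm{NC}^1$-hard (Theorem 2).
* A language that reduces to no finite restriction is hard for products of permutations of $\log n/\log\log n$ points (Theorem 3).
* From a Turing machine we compute a dfma# which is LOGSPACE-complete if the machine accepts and lies in $\mathrm{NC}^1$ if it rejects. For one nonhalting machine, it is equivalent to the composition of maps on $\log n$ points (Theorem 5).

The last construction comes from Sakamoto's question on initial assignments. We run copies of one automaton with different initial symbols on the same string and ask how many copies can accept. Whether this number is bounded turns out to be undecidable. For our automata it also determines whether the initial symbol can be found by binary search (Theorem 4). For populations of finite-state agents, related control problems are decidable [6, 9].

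Section 2 fixes the notation. Section 3 proves the reduction to a finite alphabet. Section 4, which can be read independently of Section 3, gives the construction, its correctness and its consequences. Section 5 lists open problems.

## 2 Preliminaries

Let $\hat\Sigma=\{a_i\mid i\in\mathbb N\}$ and $\#\notin\hat\Sigma$. An *assignment* is a string in $(\hat\Sigma\cup\{\#\})^k$ in which no symbol of $\hat\Sigma$ occurs twice. Logarithms have base two.

**Definition 1 (Kaminski and Francez [13]).** A *dfma* $\mathcal A$ with $k\geq1$ windows consists of a finite state set $S$, an initial state, a set of final states, an initial assignment, and maps $\rho:S\to\{1,\dots,k\}$ and $\mu:S\times\{1,\dots,k\}\to S$. Suppose it reads $a$ in state $q$. If $a$ is in window $i$, it enters $\mu(q,i)$. Otherwise it writes $a$ into window $\rho(q)$ and enters $\mu(q,\rho(q))$. It is a *dfma#* if its initial assignment is $\#^k$.

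We write $L=L(\mathcal A)$ and $L_\Sigma=L\cap\Sigma^*$. For finite $\Sigma$, the reachable configurations of $\mathcal A$ form a finite automaton for $L_\Sigma$.

**Definition 2.** $\mathrm{Mem}(\mathcal A)$ is the problem of deciding whether a string belongs to $L$, its symbols being given by binary indices of a common length.

This problem is in LOGSPACE, since a window can be represented by a pointer into the input.

We use the usual nonuniform classes $\mathrm{AC}^0\subsetneq\mathrm{ACC}^0\subseteq\mathrm{NC}^1$. We write $A\le B$ if $A$ has constant-depth, polynomial-size circuits of unbounded fan-in with oracle gates for $B$. Hardness and equivalence refer to $\le$, and all three classes are closed under it. Clearly $L_\Sigma\le\mathrm{Mem}(\mathcal A)$ for finite $\Sigma$.

The *word problem* of a finite permutation group asks for the composition of a given sequence of its elements. We use three known facts.

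* **(F1)** Regular languages are in $\mathrm{NC}^1$, and the word problem of the symmetric group $\mathfrak S_5$ is $\mathrm{NC}^1$-hard [1].
* **(F2)** It is decidable whether a regular language is in $\mathrm{AC}^0$. A regular language is in $\mathrm{ACC}^0$ if all groups in its syntactic monoid are solvable, and it is $\mathrm{NC}^1$-hard otherwise [2, 4].
* **(F3)** For fixed $c$, the ones among $m$ bits can be counted up to the threshold $c\log m$ in $\mathrm{AC}^0$ [12].

**Definition 3.** An instance of $\mathrm{PATH}_{w}$ consists of the tables of $n$ maps $f_1,\dots,f_n$ on $\{1,\dots,\lceil w(n)\rceil\}$. The question is whether $f_n(\cdots f_1(1)\cdots)=1$. The restriction to permutations is $\mathrm{PERM}_w$.

$\mathrm{PATH}_n$ is LOGSPACE-hard, by iterating the successor map on machine configurations. For constant $w$, the problem is in $\mathrm{NC}^1$ by (F1).

Let $C$ be the set of symbols in the initial assignment. The other symbols of $\hat\Sigma$ are *atoms*. A *renaming* is a permutation of $\hat\Sigma$ that fixes $C$ pointwise. Every renaming preserves $L$.

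A set of atoms *supports* an object $x$ if every renaming fixing that set pointwise fixes $x$. An object with a finite support has a least one, denoted by $\mathrm{supp}(x)$ [8]. We have $\mathrm{supp}(\pi x)=\pi\,\mathrm{supp}(x)$.

Let $X$ be the set of *residuals* $w^{-1}L=\{z\mid wz\in L\}$. For $c\in X$ put $c\cdot w=w^{-1}c$, and extend this action to tuples coordinatewise. Then
$$\pi(c\cdot w)=\pi c\cdot\pi w,\qquad \mathrm{supp}(c\cdot a)\subseteq\mathrm{supp}(c)\cup\{a\}.$$
Every residual is the language of a configuration. Hence $|\mathrm{supp}(c)|\le k$, and every $X^h$ has finitely many orbits under renamings. We say that $c$ *holds* the atoms of its support.

## 3 Reducing dfma's to finite alphabets

Fix a dfma $\mathcal A$. We first identify the permutation groups that strings induce on residuals. We then show that, if these groups have bounded orbits, constant-depth circuits with gates for them can follow the computation of $\mathcal A$.

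### 3.1 Groups and flowers

The first lemma is a variant of Sakamoto's recolouring argument [15, Lemmas 2 and 3].

**Lemma 1.** *Let $\bar c\in X^h$, let $C\cup\mathrm{supp}(\bar c)\subseteq E\subseteq\Sigma$, and let $|\Sigma\setminus E|>hk$. For every string $w$ there are $w'\in\Sigma^{|w|}$ and a renaming $\pi$ fixing $E$ pointwise such that $\bar c\cdot w'=\pi(\bar c\cdot w)$.*

*Proof.* We use induction on $|w|$. Let $w'$ and $\pi$ serve for $w$, and consider $wa$. If $\pi(a)\in\Sigma$, append $\pi(a)$ to $w'$. Otherwise choose $a'\in\Sigma\setminus E$ outside $\mathrm{supp}(\bar c\cdot w')$. That support lies in $\Sigma$, so the transposition of $\pi(a)$ and $a'$ fixes $\bar c\cdot w'$ and $E$. Compose $\pi$ with this transposition and append $a'$. $\square$

**Definition 4.** Let $\bar c$ be a tuple of $h$ distinct residuals. For $\gamma\in\mathfrak S_h$ put $\bar c^{\,\gamma}=(c_{\gamma(1)},\dots,c_{\gamma(h)})$. Let $G(\bar c)$ consist of all $\gamma$ for which there are strings $v,v'$ of equal length with $\bar c\cdot v=\bar c$ and $\bar c\cdot v'=\bar c^{\,\gamma}$.

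This is a group. Padding with the strings $v$ shows that all its elements are induced by strings of one common length.

**Lemma 2.** *Let $\Sigma\supseteq C$ be finite with $|\Sigma|>2hk+k$. Then the word problem of $G(\bar c)$ reduces to $L_\Sigma$.*

*Proof.* After a renaming, $E=C\cup\mathrm{supp}(\bar c)$ is contained in $\Sigma$. By Lemma 1 we can choose in $\Sigma^*$:

* strings $v_\gamma$ of a common length that induce the elements $\gamma$;
* strings $u_i$ with $L\cdot u_i=c_i$;
* for $j\ne j'$, a string $z_{jj'}$ in exactly one of $c_j,c_{j'}$.

The queries $u_iv_{\gamma_1}\cdots v_{\gamma_n}z_{jj'}$ determine the image of $i$ under the composition. $\square$

The *component* $[\bar c]$ consists of all tuples that are reachable from $\bar c$ and from which $\bar c$ is reachable. We use the same notion in $X^h\times\mathbb Z_d$, where each input symbol adds one to the last coordinate.

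**Lemma 3.** *Along any path in $X^h$ or $X^h\times\mathbb Z_d$, the number of changes of component is less than the number of orbits.*

*Proof.* Suppose $\pi y$ is reachable from $y$. Only the restriction of $\pi$ to $\mathrm{supp}(y)$ matters, so we may assume that $\pi$ has finite order. Then $y,\pi y,\pi^2y,\dots$ are successively reachable, and the sequence returns to $y$. Thus an orbit cannot recur after the component has changed. $\square$

The *anchors* of $\bar c$ are the atoms of $\mathrm{anc}(\bar c)=\mathrm{supp}([\bar c])$. Every tuple in a component determines that component, so
$$\mathrm{anc}(\bar c)\subseteq\mathrm{supp}(\bar d)\qquad\text{for all }\bar d\in[\bar c].\tag{1}$$

**Definition 5.** A tuple $\bar c$ of $p\ge2$ distinct residuals is a *$p$-flower* with *kernel* $K$ if:

1. any two of their supports intersect exactly in $K$; and
2. for every $\gamma\in\mathfrak S_p$, some renaming $\pi_\gamma$ fixes $K$ pointwise and satisfies $\pi_\gamma\bar c=\bar c^{\,\gamma}$.

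The sets $\mathrm{supp}(c_i)\setminus K$ are its *petals*. The flower is *loose* if $\mathrm{anc}(\bar c)\subseteq K$.

Put $\Phi(p)=|S|\,(k(kp+1))^k$. Part (c) below is the sunflower argument of Erdős and Rado [11].

**Lemma 4.**

*(a) If a flower is not loose, each of its petals contains an anchor.*

*(b) If $\bar c$ is a loose $p$-flower, then $G(\bar c)=\mathfrak S_p$.*

*(c) Let $D$ be a finite set of atoms. Among more than $\Phi(p+|D|)$ residuals there is a $p$-flower whose petals avoid $D$.*

*Proof.* (a) Permuting coordinates does not change the set of anchors. Hence this set is invariant under every $\pi_\gamma$, and these renamings permute the petals transitively.

(b) Obtain $\bar d$ from $\bar c$ by a renaming that fixes $K$ pointwise and moves all petals outside $\mathrm{supp}(\bar c)$. This renaming fixes the anchors, so $\bar d\in[\bar c]$. Choose $u,v$ with $\bar c\cdot u=\bar d$ and $\bar d\cdot v=\bar c$. We may assume that $\pi_\gamma$ moves only petal atoms of $\bar c$, and therefore fixes $\bar d$. Then
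$$\bar c\cdot u\,\pi_\gamma(v)=\bar c^{\,\gamma},\tag{2}$$
and all these strings have the same length.

(c) First let $D=\emptyset$. Represent each residual by a configuration, and keep more than $(k(kp+1))^k$ of them with the same state.

Suppose that more than $(k(kp+1))^e$ assignments remain, and that they agree outside a set $Z$ of $e$ windows. Initially $e=k$. Necessarily $e\ge1$, because the assignments are distinct. Choose a maximal subfamily whose windows in $Z$ contain only atoms, with no atom shared by two members.

If this subfamily has fewer than $p$ members, every assignment has in some window of $Z$ one of at most $kp+1$ values: $\#$, a symbol of $C$, or an atom that the subfamily has in $Z$. Fixing the most frequent pair of window and value reduces $e$ by one.

Thus at some step the subfamily has $p$ members. Renamings that move only their atoms in $Z$ permute these configurations arbitrarily. Their residuals therefore form a flower.

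For general $D$, take a $(p+|D|)$-flower and discard the members whose petals meet $D$. $\square$

Put $N(p)=2k\,\Phi(p+pk)+k+1$.

**Lemma 5.** *Suppose there is no loose $p$-flower. If $\Sigma\supseteq C$ is finite and $|\Sigma|\ge N(p)$, then the word problem of every $G(\bar c)$ reduces to $L_\Sigma$.*

*Proof.* Let $R$ be an orbit of $G(\bar c)$ on the entries of $\bar c$. Call an atom *heavy* if at least $|R|/p$ members of $R$ hold it. At most $pk$ atoms are heavy.

If $|R|>\Phi(p+pk)$, then $R$ contains a $p$-flower $\bar d$ without heavy atoms in its petals. All images of $\bar d$ under the group lie in $[\bar d]$. By (1), each anchor of $\bar d$ is held by some entry of each image. Averaging over the group shows that each anchor is heavy. So $\bar d$ is loose, a contradiction.

Hence $|R|\le\Phi(p+pk)$. The restrictions of the group elements to $R$ belong to the group of a tuple enumerating $R$. Apply Lemma 2 to each orbit. $\square$

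### 3.2 Following a computation

Throughout this subsection, $p\ge2$ is fixed and there is no loose $p$-flower.

We describe circuits by formulas, as in [3]. Variables range over the positions of the input string $w$. Atomic formulas compare positions, test two positions for equal symbols, test for a symbol of $C$, or test a position modulo a constant. Besides the first-order operations, we allow a quantifier for each group $G(\bar c)$. It tests the composition, in order of positions, of group elements assigned to the positions by subformulas. Every sentence translates into constant-depth, polynomial-size circuits with gates for the word problems of these groups.

We consider only residuals whose supports occur in $w$. Such a residual is coded by the name of its orbit and at most $k$ positions. Every renaming-invariant relation of fixed arity on residuals and atoms is a finite union of orbits, so it can be expressed on codes. Codes are ordered lexicographically, so formulas can select least witnesses.

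**Convention.** *Bounded* means bounded in terms of $\mathcal A$, $p$ and the bounds occurring in the hypotheses, independently of $w$. *Definable* means defined in $w$ by a formula of bounded length, with positions as parameters. Lengths are measured in bits, so there are finitely many formulas of each length.

**Definition 6.** A *frame* consists of a definable set $T$ of positions and a definable family of sets $X_t\subseteq X$, $t\in T$, such that the relation
$$c\in X_t,\qquad c'\in X_{t^+},\qquad c'=c\cdot w(t,t^+]$$
is definable. Here $t^+$ is the successor of $t$ in $T$, and $w(t,t^+]$ is the factor at positions $t+1,\dots,t^+$.

A *thread* on an interval of $T$ is a sequence $P(t)\in X_t$ that obeys the *step equation* $P(t^+)=P(t)\cdot w(t,t^+]$.

Definability of threads is preserved by restriction, by adding one position, and by joining boundedly many pieces.

Let $\mathrm{Run}_q(s,c,t,c')$ say that some formula of length at most $q$, with some parameters, defines a thread on $[s,t]$ from $c$ to $c'$. For bounded $q$ this relation is definable: take a disjunction over the formulas, quantify the parameters, and check each step. Consequently, once a collection of threads is definable with a common bound, a single formula can refer to all of them.

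Our aim is to show that every thread of every frame is definable.

**Lemma 6.** *If the sizes $|X_t|$ are bounded, every thread is definable.*

*Proof.* The *rank* of an interval is the number of residuals in which the threads on it end. Enlarging an interval cannot increase its rank. We use downward induction on the rank, which is bounded.

Let $P$ be a thread on an interval $[t_0,t_2]$ of rank $e$. Let $t_1$ be least such that $[t_0,t_1]$ has rank $e$. Before $t_1$, the induction hypothesis defines $P$.

For $t\in[t_1,t_2]$, let $Y_t$ be the set of the $e$ end values of threads on $[t_0,t]$. Let $s(t)$ be the last position such that $[s(t),t]$ has rank $e$. The threads on $[s(t),t]$ also end exactly in $Y_t$. By induction, and by adding one position, all threads on $[s,t]$ with $s\ge s(t)$ are definable. Hence a suitable $\mathrm{Run}_q$ gives the correct rank of these intervals. It therefore defines $s(t)$ and $Y_t$.

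Each step maps $Y_t$ onto $Y_{t^+}$, hence bijectively. So $P$ belongs to a tuple $\bar P$ of $e$ threads that enumerates $Y_t$ at every $t\in[t_1,t_2]$.

Choose $d$ such that every $e$-tuple that is fixed by some nonempty string is fixed by a string of length $d$. This is possible because there are finitely many orbits. By Lemma 3, it suffices to consider an interval on which $(\bar P(t),t\bmod d)$ stays in one component $\mathcal C$. Membership in $\mathcal C$ is definable, with one of its elements as a parameter.

Let $G$ be the group of coordinate permutations preserving $\mathcal C$. A nontrivial $\gamma\in G$ is induced on $\bar P(t)$ by a nonempty string whose length is divisible by $d$. A power of this string fixes $\bar P(t)$, so some string of length $d$ does too. Hence $G\subseteq G(\bar P(t))$.

Let $\bar y_t$ be the least enumeration of $Y_t$ with $(\bar y_t,t\bmod d)\in\mathcal C$. Then $\bar P(t)=\bar y_t^{\,\gamma_t}$ for some $\gamma_t\in G$. The step sends $\bar y_t$ to $\bar y_{t^+}^{\,\delta_t}$ for a definable permutation $\delta_t$, and $\gamma_{t^+}=\delta_t\circ\gamma_t$. Thus $\delta_t\in G$, and a group quantifier defines $\gamma_t$. $\square$

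**Definition 7.** A frame has *type $(j,r)$* if there are a set $B$ of $j$ atoms and definable sequences $Q_1,\dots,Q_r$ of residuals on $T$, obeying the step equation, such that for all $t\in T$ and $c\in X_t$:

1. each of $c,Q_1(t),\dots,Q_r(t)$ holds all atoms of $B$;
2. these $r+1$ residuals are distinct and include no $p$-flower.

Every frame has type $(0,0)$. If $j>k$ or $r\ge\Phi(p)$, all sets $X_t$ are empty. We can therefore use downward lexicographic induction on the type. **In Lemmas 7 to 9 we fix a frame of type $(j,r)$ and assume that all threads in frames of types $(j,r+1)$ and $(j+1,0)$ are definable.**

**Lemma 7.** *If an interval $I$ carries one definable thread $Q$, then every thread $P$ on a subinterval of $I$ is definable.*

*Proof.* Put $Q_{r+1}=Q$. By Lemma 3 it suffices to treat an interval $J$ on which the component of $(P,Q_1,\dots,Q_{r+1})(t)$ is constant. If $P$ and $Q$ agree somewhere on $J$, they agree throughout $J$, and we are done. So assume they never agree.

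For each $(p-1)$-element set $U\subseteq\{1,\dots,r+1\}$, the anchors of $(P(t),Q_U(t))$ do not depend on $t\in J$. For each such $U$ and each such anchor $b$, form the definable set
$$\{t\in J\mid \text{no }Q_i(t)\text{ with }i\in U\text{ holds }b\}.$$
List the nonempty sets so obtained as $T_1,\dots,T_e$, with corresponding atoms $b_1,\dots,b_e$. Their number is bounded. We have $b_i\notin B$, and by (1) the thread $P$ holds $b_i$ throughout $T_i$.

We show by induction on $i$ that $P$ is definable on every subinterval of $J$ that avoids $T_{i+1},\dots,T_e$.

Let $i=0$. At a position outside all the sets, Lemma 4(a) shows that no $(P(t),Q_U(t))$ is a flower. The residuals $Q_1(t),\dots,Q_{r+1}(t)$ include no $p$-flower either, since $Q(t)\in X_t$. Restrict each $X_t$ to those $c$ that satisfy Definition 7 together with $Q_1,\dots,Q_{r+1}$. On our subinterval, $P$ is a thread of this frame of type $(j,r+1)$. So it is definable.

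For the step to $i$, let $J'$ avoid $T_{i+1},\dots,T_e$, and put $T'=J'\cap T_i$. By induction, $P$ is definable on each interval of $J'\setminus T'$. Choose $q$ so that $\mathrm{Run}_q$ covers $P$ between any two consecutive positions of $T'$.

For $t\in T'$, keep those $c\in X_t$ that hold $b_i$ and from which $\mathrm{Run}_q$ leads to the next position of $T'$, if there is one. This gives a frame on $T'$ of type $(j+1,0)$, and $P$ restricts to one of its threads. So $P$ is definable on $T'$. The relation $\mathrm{Run}_q$ fills the gaps, and the two end pieces of $J'$ are already definable. The case $i=e$ proves the lemma. $\square$

We shall use Lemma 7 twice in the following form. Suppose a definable family of subintervals of $I$ is called *short*, where:

* single positions are short;
* subintervals of short intervals are short;
* every short interval carries a definable thread.

Let $\sigma(t)$ be the last $s<t$ in $I$ such that $[s,t]$ is not short. The function $\sigma$ is definable and nondecreasing, and its domain is a final segment of $I$. Since $[\sigma(t)^+,t]$ is short, we obtain:

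$(*)$ *All threads within $[\sigma(t),t]$ are definable, and so are all threads within the initial segment where $\sigma$ is undefined.*

**Lemma 8.** *Let $P_1,\dots,P_s$ be boundedly many threads on $I$. Let $H_t\subseteq X_t$ be a definable family of sets of bounded size, each containing some $P_l(t)$. Then every $P_l$ is definable.*

*Proof.* Suppose that at every $t$, at least $i\geq1$ indices $l$ satisfy $P_l(t)\in H_t$. We use downward induction on $i$. The case $i=s$ is Lemma 6.

Call an interval short if it carries a thread that stays in the sets $H_t$. By Lemma 6, statement $(*)$ applies. It remains to treat the final segment on which $\sigma$ is defined.

Every thread on $[\sigma(t),t]$ that starts in $H_{\sigma(t)}$ has a first position outside $H$. Let $V_t$ consist of these positions and $\sigma(t)$. Let $H'_t$ consist of the end values of the threads on $[v,t]$ that start in $H_v$, for $v\in V_t$. The sets $H'_t$ have bounded size, and they are definable by $(*)$.

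Choose $l$ with $P_l(\sigma(t))\in H_{\sigma(t)}$, and let $v$ be the first position at which $P_l$ leaves $H$. At $v$, at least $i$ other indices are represented in $H_v$. Thus $H'_t$ represents at least $i+1$ indices, and the induction hypothesis applies. $\square$

**Lemma 9.** *Every interval that carries a thread carries a definable thread.*

*Proof.* A *$(\lambda,s)$-team* on an interval consists of threads $P_1,\dots,P_s$, not necessarily distinct, and a set $D$ of at most $s$ atoms of $w$, such that at every position some $P_l$ holds at least $\lambda$ atoms of $D$.

We prove by downward induction on $\lambda$ that, for bounded $s$, an interval carrying a $(\lambda,s)$-team carries a definable thread. For $\lambda>k$ there are no teams. For $\lambda=0$ the assertion is the lemma.

Given $s$, let $\beta$ be $s$ times the number of orbits of $X^p$. We first prove a combinatorial claim.

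*Claim.* There are bounded numbers $R$ and $s'$ with the following property. Let an interval be the union of $\beta$ consecutive blocks, adjacent blocks sharing one endpoint. Suppose it carries $R$ teams with parameters $(\lambda,s)$ and the same $D$, whose sets of end values are pairwise disjoint. Then some block carries a $(\lambda+1,s')$-team.

By determinism, members of different teams differ at every position. For any $p$ teams and any index $l$, consider the $p$-tuple of their $l$-th members. By Lemma 3, these $s$ tuples change component fewer than $\beta$ times in total. So on some block none of them changes component.

Colour the set of $p$ teams by the first such block, together with the set of indices $l$ whose tuple is, at the start of that block, a flower with petals avoiding $D$. Put $z=(p-1)s+1$. For large $R$, Ramsey's theorem gives a homogeneous set of more than $\max(z,\Phi(p+s))$ teams. By Lemma 4(c), its colour includes every index $l$.

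Keep $z$ of these teams. For each $p$ of them and each $l$, the corresponding flower is not loose, so we can choose an anchor in one of its petals. None of the chosen anchors is in $D$. Add them all to $D$.

At any position of the block, there are an index $l$ and $p$ teams whose $l$-th members each hold $\lambda$ atoms of the original $D$. By (1), one of these members also holds the chosen anchor. Thus the $zs$ threads and the enlarged set form a $(\lambda+1,s')$-team, after repeating threads if necessary. This proves the claim.

Now let $I$ carry a $(\lambda,s)$-team $P_1,\dots,P_s$ with set $D$. Let $q$ be the bound that the induction hypothesis gives for $(\lambda+1,s')$-teams, enlarged so as to cover single positions. Call a subinterval short if it carries a thread defined by a formula of length at most $q$.

By $(*)$, the threads $P_l$ are definable on the initial segment where the iterate $\sigma^\beta$ is undefined. For every other $t$, all threads on $[\sigma^\beta(t),t]$ are definable. Hence so is the family $\mathcal F_t$ of the sets of end values of $(\lambda,s)$-teams with set $D$ on that interval.

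None of the blocks $[\sigma^{i+1}(t),\sigma^i(t)]$ is short, so none carries a $(\lambda+1,s')$-team. By the claim, $\mathcal F_t$ has no $R$ pairwise disjoint members. The union of a maximal disjoint subfamily has at most $Rs$ elements and meets every member.

Let $H_t$ be the least subset of $X_t$ of size at most $Rs$ that meets every member of $\mathcal F_t$. This family is definable, and $H_t$ contains some $P_l(t)$. Lemma 8 completes the proof. $\square$

### 3.3 The reduction

**Theorem 1.** *Suppose $\mathcal A$ has no loose $p$-flower. Then $\mathrm{Mem}(\mathcal A)\le L_\Sigma$ for every finite $\Sigma\supseteq C$ with $|\Sigma|\ge N(p)$.*

*Proof.* Lemmas 7 and 9 complete the induction on types, so all threads of all frames are definable. Take the frame of all positions and all residuals whose supports occur in $w$. The sequence $t\mapsto L\cdot w(0,t]$ is a thread, so one fixed relation $\mathrm{Run}_q$ gives its last value. Hence one sentence defines $L$. Translate it into circuits and apply Lemma 5. $\square$

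**Theorem 2.** *Let $\mathcal A$ be a dfma, and let $\Sigma\supseteq C$ have $N(5)$ symbols. Then $\mathrm{Mem}(\mathcal A)\le L_\Sigma$, or $L_\Sigma$ is $\mathrm{NC}^1$-hard. Consequently, for every class $\mathcal K$ closed under $\le$ with $\mathrm{NC}^1\not\subseteq\mathcal K$,*
$$\mathrm{Mem}(\mathcal A)\in\mathcal K\iff L_\Sigma\in\mathcal K.$$
*It is decidable whether $\mathrm{Mem}(\mathcal A)\in\mathrm{AC}^0$. The same holds for $\mathrm{ACC}^0$, provided that $\mathrm{ACC}^0\ne\mathrm{NC}^1$.*

*Proof.* If there is no loose 5-flower, apply Theorem 1. Otherwise $L_\Sigma$ is $\mathrm{NC}^1$-hard by Lemmas 4(b) and 2 and by (F1). In that case neither problem is in $\mathcal K$. Decidability follows by applying (F2) to the finite automaton for $L_\Sigma$. $\square$

**Theorem 3.** *For every dfma $\mathcal A$, either $\mathrm{Mem}(\mathcal A)\le L_\Sigma$ for some finite $\Sigma$, or $\mathrm{PERM}_{\log n/\log\log n}\le\mathrm{Mem}(\mathcal A)$.*

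*Proof.* By Theorem 1 we may assume that there is a loose $p$-flower $\bar c$ for every $p$. Apply Lemma 1 with $E$ containing the supports of the tuples $\bar c$ and $\bar d$ in Lemma 4(b). This places the strings $u,v$ of (2), and the strings $u_i,z_{jj'}$ of Lemma 2, over an alphabet of $O(p)$ symbols.

There are $2^{O(p\log p)}$ tuples of $p$ configurations over this alphabet. Shortest choices of all these strings therefore have length $2^{O(p\log p)}$. For $p=\lceil\log n/\log\log n\rceil$, this is polynomial in $n$.

A permutation $\gamma$ is given by $O(\log n)$ bits, so a table lookup in $\mathrm{AC}^0$ replaces it by $u\,\pi_\gamma(v)$. Now use the queries of Lemma 2. $\square$

## 4 Undecidability of the complexity of dfma#'s

We now let copies of one automaton, called *agents*, verify a Turing machine computation together. A computation is written as a table whose columns are labelled by symbols, a device familiar from [14]. Each agent can check one column.

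The difficulty is that the input may contain columns that no agent checks, and an agent cannot notice that another is missing. We force the existence of checkers by making all remaining agents enter a class one at a time. Between two admissions, the same task must be performed one level deeper. While this happens, the class is certainly occupied.

### 4.1 The automata $\mathcal A_M$ and $\mathcal B_M$

We describe automata as deterministic one-pass programs. A program has a finite control and finitely many variables for symbols, which it may copy and compare. It reads symbols tagged by letters of a finite set.

Such a program is simulated by a dfma. The state records which window holds each variable, and $\rho$ selects a window that holds none. Tags are written in binary, a bit being represented by two consecutive symbols that are equal or different. Encoding and decoding are in $\mathrm{AC}^0$ and change lengths by a constant factor, so we ignore them below. The number of windows depends only on the number of variables. A program without initialized variables yields a dfma#.

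Let $M$ be a deterministic Turing machine with halting states *accept* and *reject*, started in cell $0$ of a blank tape with cells $0,1,\dots$. Let $M_d$ be $M$ confined to the cells $0,\dots,d$. It stops in a state *overflow* when it tries to enter cell $d+1$.

A configuration of $M_d$ is a string of $d+1$ letters from a finite set. Each letter of the next configuration is a fixed function of the letter in the same cell and its neighbours or end marks. A stopped configuration repeats itself. By $M^\to$ we denote the machine that moves right forever.

**Definition 8.** A *round* consists of a symbol $g_0$ followed by one or more *commands*. A command consists, in this order, of:

1. its kind, *open* or *close*;
2. a symbol $g\ne g_0$, its *subject*;
3. a list of symbols, which are said to be *named*;
4. a *table* of one or more rows, each a nonempty sequence of entries. An entry consists of a *label* from $\hat\Sigma$ and a configuration letter.

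Every row begins with the label $g_0$, and the letters of the first row form an initial configuration. A close command names at most one symbol. In an open command, either the last row contains *accept*, or it contains *overflow* and at most one symbol is named.

For $u\in\hat\Sigma$ and $v\in\hat\Sigma\cup\{\bot\}$, a table satisfies $\mathrm{check}(u,v)$ if:

* $u$ labels exactly one entry of every row;
* this entry is followed by one labelled $v$, or is last in its row if $v=\bot$;
* in each row after the first, its letter follows by the machine's rule from the entry labelled $u$ and its neighbours in the preceding row.

Every symbol $a$ determines an agent. The agent is either *free* or in a state $(u,v)$, where $u$ is its *class* and $v$ is its *child*. It starts free and processes a command with subject $g$ as follows. Here $z$ denotes the last label of the first row. The agent *fails* if the requirement is violated.

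| State | Command | Requirement | New state |
|---|---|---|---|
| free | open | none | $(g,\bot)$ if $a$ is named, otherwise free |
| free | close | always violated | |
| $(u,v)$ | open | $a$ not named, $g\notin\{u,v\}$, $\mathrm{check}(u,v)$ | $(u,g)$ if $v=\bot$, otherwise $(u,v)$ |
| $(u,v)$ | close, $g=u$ | $v=\bot$ | $(z,\bot)$ if $a$ is named, otherwise free |
| $(u,v)$ | close, $g=v$ | $a$ not named, $\mathrm{check}(u,\bot)$ | $(u,\bot)$ |
| $(u,v)$ | close, $g\notin\{u,v\}$ | $a$ not named, $v\ne\bot$, $\mathrm{check}(u,v)$ | $(u,v)$ |

The rules maintain $u\ne v$. There is one further participant, the *guard*. It follows the same rules, starts in $(g_0,\bot)$ and is never named. Its class is always $g_0$.

The symbol $a$ *survives* the round if neither its agent nor the guard fails, and the guard ends in $(g_0,\bot)$. The guard forces the round to contain a close command. Hence every survivor is named somewhere in the round.

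Survival can be tested in one pass, with a number of variables independent of $M$. We obtain two automata, both computable from $M$.

* The dfma $\mathcal A_M(a)$ has initial assignment $a\#\cdots\#$ and accepts the rounds that $a$ survives. Its transitions do not depend on $a$.
* The dfma# $\mathcal B_M$ reads a start symbol, a sequence of *stages*, and a final symbol. A stage is a round followed by a list of pairs of symbols. The current symbol $a$, initially the start symbol, must survive the round. It is then replaced by $b$, where $(a,b)$ is the first listed pair beginning with $a$. The input is rejected if there is no such pair. At the end, the current symbol must equal the final symbol.

### 4.2 Correctness

**Lemma 10.** *Let $A$ be a set of $p\ge1$ symbols. If $M$ accepts, there is a round of length $(p+1)^{O(1)}$ whose set of survivors is $A$. If $M=M^\to$, there is such a round of length $2^{O(p)}$.*

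*Proof.* Choose distinct labels $g_0,g_1,\dots$. We describe a procedure $\mathrm{Fill}(d)$. It is called when some agents of $A$ are free, and all other agents of $A$ and the guard are in the states
$$(g_0,g_1),\ \dots,\ (g_{d-1},g_d),\ (g_d,\bot).$$
The rows of its own two commands have the labels $g_0,\dots,g_d$.

1. Open $g_{d+1}$, with the computation of $M_d$ as the table. Name all free agents if $M_d$ accepts, and one free agent if it overflows.
2. While some agent of $A$ is free, call $\mathrm{Fill}(d+1)$.
3. Close $g_{d+1}$ with a one-row table, naming one member of that class.

By induction on the number of free agents, nobody fails. The effect of a call is that one free agent enters $(g_d,\bot)$ and all other states are restored. The required round is $g_0$ followed by $\mathrm{Fill}(0)$. Symbols outside $A$ are not named and do not survive.

If $M$ accepts and the last cell it visits is $s$, the recursion has depth at most $s$. Each call makes fewer than $p$ further calls, and each command has length $O(p)$.

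For $M^\to$, a call with $j$ free agents makes one call with $i$ free agents for each $1\le i<j$. This gives $2^{p-1}$ calls in all, with tables of size $O(p^2)$. $\square$

The next lemma shows that no other round does essentially better.

**Lemma 11.** *Let a round of length $m$ have $p$ survivors. If $M$ rejects and the last cell it visits is $s$, then $p\le2s$. If $M=M^\to$, then $p\le3\log m$.*

*Proof.* Assume $p\ge1$, and consider only the survivors and the guard. None of them fails.

Call a moment between commands *sound of depth $d$* if, for distinct labels $g_0,\dots,g_d$, the states occupied by the participants that are not free are exactly
$$(g_0,g_1),\ \dots,\ (g_{d-1},g_d),\ (g_d,\bot).$$
The moment before the first command is sound of depth $0$, with $p$ free agents.

Consider a sound moment of depth $d$, other than the end of the round, with $j\ge1$ free agents. Call these agents *new* and the other participants *old*.

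*Step 1. The next command is an open command whose table is a computation of $M_d$.*

A free agent would fail on a close command. The checks of the old participants force every row to have exactly the labels $g_0,\dots,g_d$. Every column is checked, and the first row is initial. So the table is a genuine computation.

The subject of the command differs from $g_0,\dots,g_d$. Denote it by $g_{d+1}$. The old participants now occupy the states $(g_i,g_{i+1})$ for $0\le i\le d$.

*Step 2. A later command closes $g_{d+1}$. Just before the first such command, all new agents have class $g_{d+1}$. After it, the moment is sound of depth $d$, with $j$ or $j-1$ free agents.*

Until such a command occurs, the old participants forbid opening any of $g_0,\dots,g_{d+1}$ and closing any of $g_0,\dots,g_d$. Their states therefore remain unchanged. Their checks force every row to begin with $g_0,\dots,g_{d+1}$ and to contain no further occurrence of $g_0,\dots,g_d$. Consequently no new agent enters any of the classes $g_0,\dots,g_d$.

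The guard must eventually lose its child, so a command closing $g_{d+1}$ does occur. Its rows have exactly the labels $g_0,\dots,g_d$. A new agent cannot be free at this command, and its class does not occur in the rows. It avoids failure only if its class is $g_{d+1}$. All new agents are thus released, and at most one enters $(g_d,\bot)$. This proves Step 2.

We call the commands from this opening to this closing an *episode of depth $d$ and size $j$*.

*Step 3. If $M_d$ does not accept and $j\ge3$, the episode contains disjoint episodes of depth $d+1$ and of sizes $j-2,j-3,\dots,1$.*

By Step 1, the opening command names at most one agent. No later command of the episode opens $g_{d+1}$. By Step 2, all $j$ new agents therefore enter that class one at a time. None leaves it before the final command.

Consider the command at which the second of them enters. It is a close command whose subject $g'$ is not among $g_0,\dots,g_{d+1}$, and its first row ends with $g_{d+1}$. The first entrant checks that this label occurs only once. So the first row has exactly the labels $g_0,\dots,g_{d+1}$.

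Since its label is last, the first entrant must have child $g'$, and it moves to $(g_{d+1},\bot)$. Each of the other $j-1$ new agents has a class absent from the row, so that class must be $g'$. One of them enters $(g_{d+1},\bot)$, and $j-2$ become free. The resulting moment is sound of depth $d+1$.

The round cannot end at a sound moment of positive depth. By Steps 1 and 2, episodes of depth $d+1$ now follow one another until no agent is free. Each reduces the number of free agents by at most one. None of them closes $g_{d+1}$, so all lie inside our episode. This proves Step 3.

Suppose $M$ rejects. Then $M_d$ overflows for $d<s$, and $M_s$ rejects. If $p\ge2s+1$, repeated use of Step 3 gives an episode of depth $s$. By Step 1 its opening table contains neither *accept* nor *overflow*, which is impossible.

Suppose $M=M^\to$. Every episode has at least two commands. One of size $j\ge4$ contains disjoint episodes of sizes $j-2$ and $j-3$. By induction, an episode of size $j$ has at least $2^{j/3}$ commands. Hence $m\ge2^{p/3}$. $\square$

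**Lemma 12.** *Whether a given symbol survives a given round can be decided in $\mathrm{AC}^0$.*

*Proof.* Assuming that the agent $a$ has not failed, its state after command $i$ can be read off directly.

If $a$ has not yet been named, it is free. Otherwise let $j\le i$ be the last command naming it. The agent then entered a class $u$, namely the subject of command $j$ if that command is an open, and the last label of its first row if it is a close. If one of the commands $j+1,\dots,i$ closes $u$, the agent is free. Otherwise its class is $u$, and its child is:

* $\bot$, if $i=j$;
* the label following $u$ in the first row of command $i$, if $i>j$ and there is such a label;
* in the remaining case, the subject of command $i$ if it is an open, and $\bot$ if it is a close.

For the guard, take $u=g_0$ and $j=0$.

By induction on $i$, nobody fails if and only if each command satisfies the requirements for the states read off just before it. These requirements, the format of a round and the final condition are first-order properties of positions, order, tags and equality of symbols. Hence they are in $\mathrm{AC}^0$. $\square$

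### 4.3 Queries and circuits

Recall that no decidable set of machines contains all those that accept and none of those that reject. We first return to the identification of an initial assignment.

**Theorem 4.** *Consider families $\mathcal A(a)$ of dfma's with common transitions and initial assignments $a\#\cdots\#$. The following questions are undecidable, even for a fixed number of windows.*

1. *Is there a bound on the number of symbols $a$ for which one string is accepted?*
2. *Can a learner who knows the transitions identify $a$ among $N$ given candidates with $o(N)$ membership queries?*

*Proof.* Use $\mathcal A_M(a)$. If $M$ accepts, Lemma 10 gives, for any nonempty finite set, a string accepted exactly for the members of that set. So there is no bound, and binary search identifies $a$ with $\lceil\log N\rceil$ queries of polynomial length.

If $M$ rejects, Lemma 11 gives a bound $c\geq1$. A teacher can answer "no" as long as more than $c$ candidates remain, and each such answer excludes at most $c$ of them. Hence at least $N/c-1$ queries are needed. $\square$

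**Theorem 5.** *The dfma# $\mathcal B_M$ has the following properties.*

1. *If $M$ accepts, $\mathrm{Mem}(\mathcal B_M)$ is LOGSPACE-complete.*
2. *If $M$ rejects, $\mathrm{Mem}(\mathcal B_M)\in\mathrm{NC}^1$.*
3. *If $M=M^\to$, then $\mathrm{Mem}(\mathcal B_M)$ is equivalent to $\mathrm{PATH}_{\log n}$.*

*Consequently, unless $\mathrm{LOGSPACE}\subseteq\mathrm{NC}^1$, both membership in $\mathrm{NC}^1$ and LOGSPACE-completeness are undecidable for dfma#'s with a fixed number of windows.*

*Proof.* Let $f_1,\dots,f_n$ be maps on $p$ points, and fix a round with survivors $a_1,\dots,a_p$. Let stage $i$ consist of this round and the pairs $(a_j,a_{f_i(j)})$. Use $a_1$ as the start symbol and the final symbol. Then $\mathcal B_M$ accepts exactly if the composition fixes $1$.

By Lemma 10, this string has polynomial length if $M$ accepts and $p=n$, or if $M=M^\to$ and $p=\lceil\log n\rceil$. It is computed from the tables in $\mathrm{AC}^0$. This proves (1) and one direction of (3).

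Conversely, let the input have length $m$. In cases (2) and (3), Lemma 11 bounds the number of survivors of each round by a number $w$, which is constant or $O(\log m)$, respectively. Every survivor occurs in its round. Using Lemma 12, we mark in parallel the first occurrence of each survivor in each round. Using (F3), we number these occurrences within the round.

Each list of pairs now induces a map from the numbers for one round to the numbers for the next. An additional absorbing point represents failure. Two further maps handle the start and final symbols. Thus an $\mathrm{AC}^0$ circuit produces an equivalent composition of $O(m)$ maps on $w+O(1)$ points.

For constant $w$ this proves (2). For $w=O(\log m)$, padding with polynomially many identity maps gives an instance of $\mathrm{PATH}_{\log n}$, which proves (3).

If $\mathrm{LOGSPACE}\not\subseteq\mathrm{NC}^1$, the conclusions of (1) and (2) exclude each other. Deciding either property would then separate the accepting machines from the rejecting ones. $\square$

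The assumption cannot be dropped. If $\mathrm{LOGSPACE}\subseteq\mathrm{NC}^1$, then every dfma language is in $\mathrm{NC}^1$.

**Corollary 1.** *Suppose that every dfma# language is in $\mathrm{NC}^1$ or LOGSPACE-hard. Then $\mathrm{PATH}_{\log n}\in\mathrm{NC}^1$, or all of LOGSPACE has polynomial-size circuits of fan-in two and depth $O(\log n\log\log n)$.*

*Proof.* Represent maps on $\lceil\log n\rceil$ points by Boolean matrices. One product has depth $O(\log\log n)$, so a balanced tree of products solves $\mathrm{PATH}_{\log n}$ within the stated bounds. These bounds are preserved under $\le$. Apply the hypothesis to the automaton of Theorem 5(3). $\square$

To our knowledge, neither alternative is known to hold.

## 5 Concluding remarks

Restriction to a finite alphabet determines membership in every class that is closed under reductions and does not contain $\mathrm{NC}^1$. Membership in $\mathrm{NC}^1$ itself is decidable only if that class contains LOGSPACE. The obstruction is the number of initial assignments under which one string can be accepted, and the same number affects the cost of learning an initial symbol.

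Three questions remain. First, Theorem 3 gives permutations of $\log n/\log\log n$ points, whereas Theorem 5 realizes maps on $\log n$ points, and we have not closed this gap. Second, it would be interesting to determine all functions $w$ for which $\mathrm{PATH}_w$ is equivalent to a dfma language. Third, we have not minimized the number of windows in Section 4, and we do not know the least number for which Theorems 4 and 5 hold.
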